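# EXTENDING CONVEX FUNCTIONS BY MEANS OF HALF-LINES

Claude

*Autonomous unpublished manuscript*

*A short proof is given of the theorem of Peters and Wakker that an extended real-valued function, satisfying Jensen's inequality on an arbitrary subset of a real linear space, has an extended real-valued convex extension to the whole space. The method also applies to the comparison of risk aversion under expected utility.*

## 1. Introduction

Peters and Wakker (1987, Theorem 1) extend a convex function from an arbitrary domain by taking an infimum over convex combinations. Their proof of convexity approximates this infimum, treating separately the values $\infty$, $-\infty$, and finite values. Yan (2014, sect. 3) uses the same formula. The shortest alternative known to me comes from Rockafellar (1970, Theorem 5.3 and the discussion following it): form the convex hull of the epigraph, show that its lower boundary is a convex function, and compare that boundary with the given function.

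This note replaces each function value by the open half-line above it. The extension is then a union of sets, and one line of algebra shows that it is convex. Section 2 gives the proof, section 3 uses the method for risk aversion, and section 4 compares the proof with the earlier ones.

## 2. The extension theorem

Throughout, $V$ is a real linear space, $T$ is any subset of $V$, and $\overline{\mathbb R}=\mathbb R\cup\{-\infty,\infty\}$. The notion of convexity is that of Peters and Wakker (1987, Definition 1), with $0\cdot(\pm\infty)=0$.

**Definition 1.** A function $f:T\to\overline{\mathbb R}$ is *convex* if

$$f\Big(\sum p_jx^j\Big)\le\sum p_jf(x^j) \tag{1}$$

for each convex combination of points $x^j\in T$ that itself lies in $T$, provided the values $f(x^j)$ do not include both $\infty$ and $-\infty$.

Terms of weight zero affect neither side of (1), so we take all weights positive. Points may be repeated.

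By a *half-line* we mean a set $(a,\infty)=\{t\in\mathbb R:t>a\}$ with $a\in\overline{\mathbb R}$. Thus $\mathbb R$ and $\emptyset$ are half-lines. Calculating with such sets instead of numbers is Dedekind's idea. For its use in convex analysis see Hamel et al. (2014) and Hamel (2026); the resulting addition is that of Moreau (1970).

A half-line determines its endpoint, and a larger half-line has a smaller endpoint. Any union of half-lines is a half-line, whose endpoint is the infimum of the endpoints. Further, writing $\sum p_jA_j=\{\sum p_jt_j:t_j\in A_j\}$, we have the usual rule for adding intervals:

$$\sum p_j\,(a_j,\infty)=\Big(\sum p_ja_j,\ \infty\Big)\quad\text{if all }a_j<\infty. \tag{2}$$

Indeed, "$\subset$" is clear. Given a real $t>\sum p_ja_j$, take real $b_j\ge a_j$ with $\sum p_jb_j<t$. Then the numbers $t_j=b_j+t-\sum_k p_kb_k$ satisfy $t_j>a_j$ and $\sum p_jt_j=t$.

If some $a_j=\infty$, the left side of (2) is empty. Hence Definition 1, with its proviso, says exactly that the half-lines $F(x)=(f(x),\infty)$ satisfy

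$$\sum p_jF(x^j)\subset F\Big(\sum p_jx^j\Big) \tag{3}$$

whenever the $x^j$ and their convex combination lie in $T$.

**Theorem 1** (Peters and Wakker). *Every convex $f:T\to\overline{\mathbb R}$ has a convex extension $g:V\to\overline{\mathbb R}$.*

*Proof.* For $x\in V$ put

$$G(x)=\bigcup\ \sum p_jF(x^j), \tag{4}$$

the union being over all ways to write $x$ as a convex combination $\sum p_jx^j$ of points of $T$. As a union of half-lines, $G(x)$ is a half-line, say $(g(x),\infty)$.

If $x\in T$, then $F(x)$ is one of the sets in (4), and by (3) it contains the others. So $g$ extends $f$.

Let $\sum q_iy^i$ be a convex combination in $V$, and let $t_i\in G(y^i)$. By (4), $t_i\in\sum_kp_{ik}F(x^{ik})$ for some convex combination $y^i=\sum_kp_{ik}x^{ik}$ of points of $T$. Then

$$\sum_i q_it_i\ \in\ \sum_{i,k}q_ip_{ik}F(x^{ik})\ \subset\ G\Big(\sum_i q_iy^i\Big).$$

This is (3) for $G$, so $g$ is convex. Q.E.D.

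The half-lines of any convex extension must, by (3), contain all the sets in (4). Hence $g$ is the largest convex extension, the one found by Peters and Wakker.

The next example shows why the half-lines are taken open.

**Example 1.** Let $V=\mathbb R$, $T=\mathbb R\setminus\{0\}$, and $f(x)=|x|$. With the closed half-lines $[f(x),\infty)$ in place of $F(x)$, the union (4) at $x=0$ is $(0,\infty)$, which is not closed. So the convex hull of the ordinary epigraph need not be an epigraph. This is why the textbook argument has to pass to a lower boundary and then prove that boundary convex.

The theorem has a version for arbitrary sets.

**Corollary 1.** *Let $F$ assign to each $x\in T$ a subset of a real linear space $W$, and let $F$ satisfy (3). Then $F$ extends to a map from $V$ to the subsets of $W$ that satisfies (3) on $V$.*

*Proof.* Define $G$ by (4). The verifications that $G=F$ on $T$ and that $G$ satisfies (3) used no property of half-lines. Q.E.D.

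## 3. An application to risk aversion

Let $\mathcal C$ be a non-empty set of consequences. A *lottery* $(p_j;c^j)$ gives finitely many consequences $c^j$ with probabilities $p_j>0$. Two decision makers maximize expected utility, with utility functions $U^1,U^2:\mathcal C\to\mathbb R$. The following comparison goes back to Yaari (1969).

**Definition 2.** The first decision maker is *more risk averse* than the second if, for all lotteries $(p_j;c^j)$ and all $c\in\mathcal C$,

$$\sum p_jU^1(c^j)\ge U^1(c)\ \Longrightarrow\ \sum p_jU^2(c^j)\ge U^2(c). \tag{5}$$

The equivalence of (i) and (ii) below is Theorem 2 of Peters and Wakker (1987), who prove it with the extension theorem and a lemma on monotonicity. Here a small change in (4) gives convexity and monotonicity together.

**Theorem 2.** *The following are equivalent:*

(i) *The first decision maker is more risk averse than the second.*

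(ii) *$U^2=\psi\circ U^1$ for some convex non-decreasing $\psi:U^1(\mathcal C)\to\mathbb R$.*

(iii) *$U^2=\psi\circ U^1$ for some convex non-decreasing $\psi:\mathbb R\to\overline{\mathbb R}$.*

*Proof.* Assume (i). For $u\in\mathbb R$, let $\Psi(u)=(\psi(u),\infty)$ be the union of the half-lines $\sum p_j\,(U^2(c^j),\infty)$ over all lotteries with $\sum p_jU^1(c^j)\ge u$. This union shrinks as $u$ grows, so $\psi$ is non-decreasing. At $u=U^1(c)$, the sure consequence $c$ contributes $(U^2(c),\infty)$, which by (5) contains the other half-lines. So $U^2=\psi\circ U^1$.

Now let $\sum q_iu_i$ be a convex combination and $t_i\in\Psi(u_i)$. For each $i$, choose a lottery $(p_{ik};c^{ik})$ that contributes $t_i$ to $\Psi(u_i)$. The compound lottery $(q_ip_{ik};c^{ik})$ contributes $\sum q_it_i$ to $\Psi(\sum q_iu_i)$. Thus $\Psi$ satisfies (3), and (iii) holds. Restriction gives (ii).

Finally assume (ii). Write $u=U^1(c)$ and $u_j=U^1(c^j)$, with $u_1$ the smallest of the $u_j$, and let $\sum p_ju_j\ge u$. By monotonicity, $\psi(u_1)\le\sum p_j\psi(u_j)$. If $u\le u_1$, then $\psi(u)\le\psi(u_1)$, and (5) follows. Otherwise $u=\theta u_1+(1-\theta)\sum p_ju_j$ for some $\theta\in[0,1)$, and (1) gives

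$$\psi(u)\le\theta\psi(u_1)+(1-\theta)\sum p_j\psi(u_j)\le\sum p_j\psi(u_j).$$

Again (5) follows. Q.E.D.

## 4. Conclusion

The extension obtained here is that of Peters and Wakker, and the substitution of convex combinations into one another also occurs in their proof. Their three cases and the accompanying estimates are replaced by the rule for adding intervals, which does not involve $V$, $T$ or $f$.

The proof is closer to the textbook argument, since the graph of $G$ is the convex hull of the strict epigraph of $f$, a standard object. It is a shortening of that argument rather than an unrelated method, and the gain is correspondingly modest. The theorem on the lower boundary of a convex set is no longer needed, and agreement with $f$ is read off directly from the hypothesis.
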